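\documentclass{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,enumerate}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[compress]{cite}

\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\tr}{tr}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\bfseries A Floquet Criterion for Globalizing\\ Tracking Controllers via Weak Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tracking controller obtained by linearization, optimization, or learning is usually certified only for small errors. We determine when a weak symmetry extends such a controller to arbitrarily large errors along the group orbits, while the input and the reduced state stay arbitrarily close to their reference values. We assume an autonomous residual and a connected symmetry group whose semisimple quotient has finite center, such as any connected matrix group. The local controller must track, at a uniform exponential rate, all references in a compact envelope whose reduced states are mutually reachable in bounded time. The extension is then possible if and only if, along every periodic reference, the Floquet multipliers of the group error lie in the closed unit disk. In that case, one memoryless reference governor with finite preview handles every reference in the envelope, periodic or not. The governor needs no preview if the group is amenable, whereas every connected nonamenable group carries a system for which preview is unavoidable. For amenable groups, the criterion also yields, for each reference, a time-varying feedback that is smooth in the state and converges almost everywhere over the basin of a given feedback for the reduced system. The criterion always holds for the nine-dimensional weak symmetry of an aerial vehicle.
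\end{abstract}

\section{Introduction}

Symmetry allows one solution of a control problem to stand in for a whole family. This principle underlies the cascade decomposition of invariant systems \cite{GM}, the design of invariant controllers \cite{MRR} and filters \cite{BB}, and the efficient learning of tracking policies \cite{W25}. Recently, Welde, Link, and van Goor \cite{WLG} (see also \cite{WG}) showed that much of this structure survives when the dynamics fail to be invariant by an infinitesimal generator of the group action. If this ``residual'' is independent of the input, such a \textit{weak symmetry} can be factored out of the joint dynamics of a plant and its reference. They proposed this as a basis for control design, leaving the design itself open.

The reduction removes the position of the reference along the orbits. It does not remove the \textit{error} along the orbits, which still ranges over the whole (typically noncompact) group. Large errors are the difficult ones, because there linearization fails, training data are scarce, and actuators saturate. It is therefore natural to ask whether the symmetry can dispose of large errors too. Given any controller that works for small errors, can one obtain a controller that works for all group errors, using almost no additional actuation?

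When the group is a vector space, a weakly invariant system is a linear system driven by a nonlinear one, and the answer at an equilibrium is classical. A stabilizable linear system is globally stabilizable with bounded inputs exactly when it has no eigenvalue with positive real part \cite{SB,SSY}. Saturated and forwarding designs extend this to feedforward systems \cite{Teel,MP96}, including the tracking of suitable references \cite{MP00}. On nonabelian groups, the closest published results known to us concern time-invariant linear systems. Da Silva \cite{DS} proved that an open reachable set and an imaginary spectrum imply controllability on solvable groups, with a converse for bounded inputs on nilpotent groups. Ayala and Da Silva \cite{ADS} extended the sufficient condition to groups with finite semisimple center (see \cite{CSC} for discrete time). These results treat a single drift, a transitive action, and open-loop inputs. In tracking, the drift of the error changes with a reference that may not be known in advance. For aerial vehicles, global tracking has instead been achieved by designs tailored to the model \cite{Naldi,Martins}.

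In this work, we answer the question for weak symmetries with autonomous residual, whose group is connected and has a semisimple quotient with finite center. We consider all references in a compact operating envelope, within which any two reduced states can be joined in bounded time. Theorem~\ref{thm:main} shows that a uniformly exponential local tracker extends to all group errors, with arbitrarily small deviations of the input and reduced state, if and only if no \textit{periodic} reference has a group Floquet multiplier outside the closed unit disk. A linear test on periodic references thus decides a global nonlinear question about all references. The extension treats the local tracker as a black box, and the system may be underactuated. If the reduced system can be tracked globally, so can the full system.

Our other results describe what kind of controller is needed. First, in the worst case over references, the extension is as fast as any controller with the same preview and a fixed fraction of the effort (Proposition~\ref{prop:fast}). Second, the need for preview is governed by amenability. None is added for amenable groups, while on every connected nonamenable group there is a system that passes the test and defeats every causal controller of small effort (Theorem~\ref{thm:preview}). This obstruction has no counterpart for a single drift. Third, for amenable groups and a known reference, sampling can be replaced by a feedback that is smooth in the state, at the cost of a null set of initial conditions (Theorem~\ref{thm:smooth}).

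Several tools are borrowed. Steering a local controller through a modified reference is the idea of a reference governor \cite{GDK}. The semisimple case uses a perturbation argument of Bochi and Navas \cite{BN,BN2}. The smooth design combines forwarding \cite{Teel,MP96}, Morse functions \cite{Kod}, and strictification of Lyapunov functions \cite{MM}.

Sec.~\ref{sec:prelim} fixes notation, Sec.~\ref{sec:tracking} states the criterion, and Sec.~\ref{sec:game} proves it by solving a pursuit game on the group. Sec.~\ref{sec:group} examines the hypotheses on the group, and Sec.~\ref{sec:smooth} constructs smooth feedback. Sec.~\ref{sec:vehicle} treats an aerial vehicle, and Sec.~\ref{sec:conclusion} concludes.

\section{Mathematical Preliminaries}
\label{sec:prelim}

We refer to \cite{Knapp} for the structure theory of Lie groups. The letter $C$ denotes a constant that may change between occurrences.

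\subsection{Lie Groups and Their Layers}

Let $G$ be a connected Lie group with identity $e$ and Lie algebra $\mathfrak g$. We write $g\xi$ and $\xi g$ for left and right translates of a tangent vector $\xi$. Fix a left-invariant Riemannian metric, and let $|g|$ be the distance from $e$ to $g$. Closed balls are compact, $|g^{-1}|=|g|$, and $|gh|\le|g|+|h|$. An automorphism $\sigma$, with differential $\diff\sigma$ at $e$, satisfies $|\sigma(g)|\le\|\diff\sigma\|\,|g|$. Subdividing a minimizing geodesic writes $g$ as a product of $n$ elements of size $|g|/n$.

A vector field $w$ is \textit{group linear} if $w(gh)=w(g)h+gw(h)$. Such a field is complete, and its flow consists of automorphisms. The same holds for time-varying group linear fields with bounded measurable coefficients.

There is a chain of closed connected subgroups
\begin{equation}\label{eq:chain}
G=G_0\supseteq G_1\supseteq\dots\supseteq G_k=\{e\},
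\end{equation}
preserved by all automorphisms, such that $S:=G/G_1$ is semisimple and every other \textit{layer} $G_i/G_{i+1}$ is a torus or a vector space. Indeed, let $G_1$ be the radical, take successive closures of commutator subgroups, and split each abelian quotient at its maximal torus. The flow of a group linear field acts on $S$ by inner automorphisms. It acts trivially on each torus, whose automorphism group is discrete.

The group $G$ is \textit{amenable} exactly when $S$ is compact. Compact, solvable, and Euclidean groups are amenable, as is $\mathrm{SE}_2(3)$. If $G$ is amenable or is a matrix group, then $S$ has finite center.

\subsection{Weak Symmetry and Error Dynamics}

Consider a smooth control system $\dot x=f_u(x)$ on a connected manifold $M$, with measurable inputs in an open subset $\U$ of a Euclidean space. Following \cite{WLG}, an action $\Phi$ of $G$ is a \textit{weak symmetry} if each residual $\diff\Phi_{g^{-1}}\circ f_u\circ\Phi_g-f_u$ is an infinitesimal generator of $\Phi$. The residual is \textit{autonomous} if it does not depend on $u$.

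\begin{assumption}\label{as:main}
Throughout, $\Phi$ is a free and proper action of the connected group $G$, the projection $M\to Y:=M/G$ has a global section, and $\Phi$ is a weak symmetry with autonomous residual.
\end{assumption}

By \cite[Thm.~2]{WLG}, the dynamics on $M\simeq G\times Y$ are
\begin{equation}\label{eq:cascade}
\dot g=w(g)+g\,v(y,u),\qquad \dot y=\tilde f(y,u),
\end{equation}
where $w$ is group linear and $v$ takes values in $\mathfrak g$. We call the second equation the \textit{reduced system}. Let $(\hat g,\hat y,\hat u)$ be another solution, and put $\hat v=v(\hat y,\hat u)$. By \cite[Thm.~4]{WLG}, the group error $\tilde g=\hat g^{-1}g$ obeys
\begin{equation}\label{eq:error}
\dot{\tilde g}=W_t(\tilde g)+\tilde g\,\big(v(y,u)-\hat v\big),\qquad \dot y=\tilde f(y,u),
\end{equation}
where $W_t(h)=w(h)-\hat v(t)h+h\hat v(t)$ is group linear. Let $\sigma_{t,s}$ be the flow of $W_t$ from time $s$ to time $t$. Then $\diff\sigma_{t,s}$ is the transition matrix of
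\begin{equation}\label{eq:linear}
\dot\xi=\big(D-\ad_{\hat v(t)}\big)\xi,
\end{equation}
where $D$ is the linearization of $w$ at $e$. None of these equations involves $\hat g$.

Fix a complete Riemannian distance $d$ on $Y$. The \textit{error} and the \textit{effort} of a solution of \eqref{eq:error} are, respectively,
\begin{gather*}
E(t)=\max\{|\tilde g(t)|,\,d(y(t),\hat y(t))\},\\
\sup_t\,\max\{|u(t)-\hat u(t)|,\,d(y(t),\hat y(t))\}.
\end{gather*}
A solution of small enough effort respects any constraint on $(y,u)$ that the reference satisfies with a positive margin.

\section{Local and Global Tracking}
\label{sec:tracking}

\subsection{Envelopes and Their Multipliers}

\begin{definition}
Let $\K\subset Y\times\U$ be compact and nonempty, with projection $Y_\K\subset Y$. A \textit{segment} is a solution $(\hat y,\hat u)$ of the reduced system with values in $\K$, defined on a compact interval of positive length. We call $\K$ an \textit{envelope} if there is $\tau$ such that any ordered pair of points of $Y_\K$ is joined by a segment of duration at most $\tau$. A \textit{reference} is a solution on $[0,\infty)$ with values in $\K$.
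\end{definition}

An equilibrium or a periodic solution of the reduced system (with continuous input) is an envelope. Larger envelopes, such as that of Sec.~\ref{sec:vehicle}, contain arbitrarily irregular references. No bound is placed on $\hat g$.

\begin{definition}
A \textit{loop} is a segment on $[0,t]$ with $\hat y(t)=\hat y(0)$. Its \textit{monodromy} is $\sigma_{t,0}$, and its \textit{multipliers} are the eigenvalues of $\diff\sigma_{t,0}$.
\end{definition}

These are the Floquet multipliers of \eqref{eq:linear} along the periodic reference obtained by repeating the loop. Weak symmetry enters the analysis through the following property.

\begin{lemma}\label{lem:shift}
Fix an envelope, and let $(\tilde g,y,u)$ solve \eqref{eq:error} along one of its references.
\begin{enumerate}[(a)]
\item For any $h\in G$ and any $s$, the triple $(\sigma_{t,s}(h)\tilde g,y,u)$ also solves \eqref{eq:error}.
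\item For each $T>0$ there is $C_T$ such that, if the effort is at most a sufficiently small $\eps$, then $\tilde g(s+T)=\sigma_{s+T,s}(\tilde g(s))\,c$ with $|c|\le C_T\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the product rule and the group linearity of $W_t$. For (b), the curve $q(t)=\sigma_{s+T,t}(\tilde g(t))$ satisfies $\dot q=q\,\diff\sigma_{s+T,t}\big(v(y,u)-\hat v\big)$. Since $\K$ is compact, its speed on $[s,s+T]$ is at most $C\eps$.
\end{proof}

\subsection{Trackers and Governors}

A \textit{controller} is a rule that assigns an input to a reference and an initial condition $(\tilde g(0),y(0))$. It has \textit{preview} $\ell$ if, for every $t$, the input on $[0,t]$ depends on the reference only through its restriction to $[0,t+\ell]$. It is \textit{causal} if $\ell=0$. This covers static, dynamic, and predictive feedback.

\begin{definition}
A \textit{local tracker} for $\K$ is a controller with constants $\rho_0,\lambda>0$ and $C_0\ge1$ such that, for every reference, $E(0)\le\rho_0$ implies
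\begin{equation}\label{eq:local}
\max\{E(t),|u(t)-\hat u(t)|\}\le C_0e^{-\lambda t}E(0)\quad\text{for } t\ge0.
\end{equation}
\end{definition}

Given a local tracker, fix $T$ with $C_0e^{-\lambda T}\le\frac12$. For an integer $L\ge0$, the reference data available at time $nT$ are
\[
\iota_n=\big(\hat y(nT),\ \hat u(nT+\cdot)|_{[0,LT)}\big).
\]

\begin{definition}
A \textit{governor} of radius $\rho\le\rho_0$ and horizon $L$ is a map $(\iota,\tilde g)\mapsto h\in G$ with $|h^{-1}\tilde g|\le\rho$, such that $h=e$ whenever $|\tilde g|\le\rho$. The \textit{governed tracker} computes $h_n$ from $(\iota_n,\tilde g(nT))$ at each time $nT$. Until time $(n+1)T$, it applies the input that the local tracker prescribes for the rest of the reference and the initial condition $(h_n^{-1}\tilde g(nT),y(nT))$.
\end{definition}

By Lemma~\ref{lem:shift}(a), the local tracker is thus asked to follow $\hat g(t)\sigma_{t,nT}(h_n)$, an exact trajectory that passes near the current state and uses the input $\hat u$. If the local tracker has preview $\ell$, the governed tracker has preview $\max\{\ell,LT\}$.

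\subsection{The Floquet Criterion}

\begin{theorem}[Globalization]\label{thm:main}
Under Assumption~\ref{as:main}, suppose that $S$ has finite center, and let $\K$ be an envelope with a local tracker. The following are equivalent.
\begin{enumerate}[(i)]
\item Every multiplier of every loop has modulus at most one.
\item For every periodic reference, every $\eps>0$, and every $\tilde g(0)\in G$, some solution with $y(0)=\hat y(0)$ and effort at most $\eps$ satisfies $\tilde g(t)\to e$.
\item For every $\eps>0$ there is a governor, of some radius $\rho>0$ and finite horizon $L$, with the following property. For every reference, every $\tilde g(0)\in G$, and every $y(0)$ within $\rho$ of $\hat y(0)$, the governed tracker has effort at most $\eps$, and
\begin{equation}\label{eq:rate}
E(t)\le 2\eps\cdot2^{\,n_*-t/T}\quad\text{for } t\ge n_*T.
\end{equation}
Here $n_*$ is bounded on bounded sets of $\tilde g(0)$, uniformly over all references.
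\end{enumerate}
If $G$ is amenable, one may take $L=0$ in (iii).
\end{theorem}

Condition (i) does not mention the local tracker. It holds for every envelope if the matrices $D-\ad_\xi$, $\xi\in\mathfrak g$, are simultaneously block triangular with skew-symmetric diagonal blocks. This includes every classical symmetry ($D=0$) whose group is compact, nilpotent, or Euclidean.

Only the reduced state must start near its reference in (iii), so the global design problem descends to the quotient.

\begin{corollary}\label{cor:global}
Assume the hypotheses of Theorem~\ref{thm:main} and condition (i). Some controller achieves $E(t)\to0$ for all references and all initial states in $M$ if and only if some controller for the reduced system achieves $d(y,\hat y)\to0$ for all references and all initial states in $Y$.
\end{corollary}

\begin{proof}
Necessity follows by projection. For sufficiency, run the reduced controller until $d(y,\hat y)\le\rho$, and then switch to the governed tracker.
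\end{proof}

\section{A Pursuit Game on the Symmetry Group}
\label{sec:game}

In each period, the local tracker can absorb one small change of $h_n$. This suggests the game
\begin{equation}\label{eq:game}
h_{n+1}=\sigma_n(h_n)\,c_n,\qquad |c_n|\le\delta,
\end{equation}
where $\sigma_n=\sigma_{(n+1)T,nT}$. An opponent chooses the reference. A \textit{strategy} of horizon $L$ chooses the move $c_n$ from $h_0$, $\hat y(0)$, and $\hat u|_{[0,(n+1+L)T)}$. The \textit{capture time} $N(\iota,h)$ is the least $n$ (possibly $\infty$) such that some strategy achieves $h_n=e$ from $h_0=h$ against all references with $\iota_0=\iota$.

\begin{proposition}\label{prop:game}
Suppose that $S$ has finite center and (i) holds. For every $\delta>0$ there is $L$ such that $N(\iota,h)$ is bounded on bounded sets of $h$, uniformly in $\iota$. If $G$ is amenable, one may take $L=0$.
\end{proposition}

The automorphisms $\sigma_n$ can increase $|h_n|$ by much more than $\delta$, so moving straight toward $e$ need not succeed. The proof instead removes the error one layer at a time.

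\subsection{From Loops to Arbitrary References}

We begin with a standard fact about matrix semigroups (\textit{cf.} \cite{RR}).

\begin{lemma}\label{lem:flag}
A semigroup of real matrices with spectral radii at most one preserves a flag of subspaces, on each successive quotient of which it is bounded.
\end{lemma}

\begin{proof}
Take a maximal invariant flag. On a quotient $V$, the semigroup and the identity span an algebra $\mathcal A$ that acts irreducibly. The kernel $\mathcal I$ of the form $\tr(AB)$ on $\mathcal A$ is an ideal. All positive powers of its elements are traceless, so $\mathcal I$ is a nil, hence nilpotent, ideal. Thus $\mathcal IV$ is a proper invariant subspace, and $\mathcal I=0$. The traces against a basis of $\mathcal A$ are therefore linear coordinates on $\mathcal A$. If the basis is chosen from the semigroup and the identity, these coordinates are bounded by $\dim V$ on the semigroup.
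\end{proof}

Assume (i), fix $y_*\in Y_\K$, and let $\Sigma$ be the semigroup of monodromies of loops based at $y_*$. Lemma~\ref{lem:flag} gives a $\Sigma$-invariant flag in the Lie algebra of each layer of \eqref{eq:chain}. For each $y\in Y_\K$, choose segments of duration at most $\tau$ from $y_*$ to $y$ and from $y$ to $y_*$. Let $\alpha_y$ and $\beta_y$ be the corresponding flows of $W_t$. Their differentials, and those of their inverses, are bounded uniformly in $y$. For any reference and any $t\ge s$, define
\begin{align}
\sigma'_{t,s}&:=\alpha_{\hat y(t)}^{-1}\,\sigma_{t,s}\,\alpha_{\hat y(s)}\notag\\
&\phantom{:}=\big(\beta_{\hat y(t)}\alpha_{\hat y(t)}\big)^{-1}\big(\beta_{\hat y(t)}\,\sigma_{t,s}\,\alpha_{\hat y(s)}\big).\label{eq:gauge}
\end{align}
Both expressions in parentheses lie in $\Sigma$, and the first has uniformly bounded inverse. Consequently, \textit{$\sigma'_{t,s}$ preserves these flags, and it is bounded on their successive quotients, uniformly over all references and all $t\ge s$.}

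\subsection{The Semisimple Layer}

In a vector layer, a flag is a chain of subgroups. In a noncompact semisimple layer it is not, and we need a different argument. Part (b) below adapts \cite[Thm.~1.1]{BN}; see also \cite{BN2}.

\begin{lemma}\label{lem:semisimple}
Let $S$ be connected and semisimple with finite center. Let $\mathcal B\subset S$ be such that, in some basis, the matrices $\Ad_b$, $b\in\mathcal B$, are uniformly bounded and block upper triangular with orthogonal diagonal blocks.
\begin{enumerate}[(a)]
\item Every product $B$ of $L$ elements of $\mathcal B$ satisfies $|B|\le\Lambda_L:=C(1+\log L)$.
\item For every $\delta>0$ there is a compact subgroup $K\le S$ such that each $b\in\mathcal B$ admits $c\in S$ with $|c|\le\delta$ and $bc\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a Cartan decomposition $\mathfrak s=\mathfrak k\oplus\mathfrak p$ and its associated inner product. The subgroup with Lie algebra $\mathfrak k$ is compact, because the center is finite. The polar decomposition therefore gives $|b|\le C(1+\log\|\Ad_b\|)$ on $S$. The triangular form gives $\|\Ad_B\|\le CL^{\dim S}$, proving (a).

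For (b), give the positive definite matrices on $\mathfrak s$ their usual nonpositively curved metric, which is invariant under $P\mapsto A^\top PA$. Rescaling the blocks of the basis makes all off-diagonal blocks uniformly small. Hence, for any $\theta>0$, some positive matrix is moved by at most $2\theta$ by every $\Ad_b$ with $b\in\mathcal B$. The set
\[
\mathcal P=\exp(\ad\mathfrak p)=\{\Ad_b^\top\Ad_b: b\in S\}
\]
is closed, totally geodesic, and $S$-invariant \cite[Ch.~II.10]{BH}. The nearest point projection onto it is equivariant and nonexpanding \cite[Ch.~II.2]{BH}. We thus obtain $P\in\mathcal P$ such that, for every $b\in\mathcal B$, the matrix $Q=\Ad_b^\top P\Ad_b$ satisfies $e^{-2\theta}Q\preceq P\preceq e^{2\theta}Q$. Put
\[
X=Q^{-1/2}\big(Q^{1/2}PQ^{1/2}\big)^{1/2}Q^{-1/2},
\]
so that $XQX=P$. Since $\mathcal P\subset\Ad(S)$ is $S$-invariant and closed under real powers, $X=\Ad_{\exp\zeta}$ for some $\zeta\in\mathfrak p$. Monotonicity of the matrix square root gives $e^{-\theta}I\preceq X\preceq e^{\theta}I$, so $|\zeta|\le C\theta$. Finally, $b\exp\zeta$ lies in the stabilizer $K$ of $P$, which is compact. It remains to take $\theta$ small.
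\end{proof}

\subsection{Winning the Game}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
Replace $h_n$ by $\alpha_{\hat y(nT)}^{-1}(h_n)$ and decrease $\delta$ by a fixed factor. It then suffices to win the game with $\sigma'$ in place of $\sigma$. Refine \eqref{eq:chain} by the preimages of the flags in its vector layers. This gives a finite chain of closed connected subgroups, each preserved by $\sigma'$ and normal in its predecessor.

Let $H\supset H'$ be consecutive members, and suppose that the current position lies in $H$. We play moves in $H$ and consider the induced game on $H/H'$. The projection $H\to H/H'$ is open, so every sufficiently small move in $H/H'$ lifts to an allowed move. Suppose that each induced game can be won, for every move size, in a time that is bounded on bounded sets. A bounded number of rounds keeps a bounded set of positions bounded, and $H'$ is closed. The position therefore enters a compact subset of $H'$, and we may continue down the chain. It remains to win the induced games. In each, we restart the clock and again write $\delta$ for the move size.

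\textit{Bounded quotients.} Suppose that $\|\diff\sigma'_{t,s}\|\le C$ on the quotient for all $t\ge s$. This holds on the vector quotients by \eqref{eq:gauge}, on the tori, and on $S$ if it is compact. Write $h_0=q_n\cdots q_1$ with $|q_j|\le\delta/C$ and $n\le C|h_0|/\delta+1$. The moves
\[
c_{j-1}=\sigma'_{jT,0}(q_j)^{-1},\qquad j=1,\dots,n,
\]
are allowed with $L=0$. They give $h_j=\sigma'_{jT,0}(q_n\cdots q_{j+1})$, and so $h_n=e$. This settles the amenable case.

\textit{The noncompact semisimple quotient.} On $\mathfrak s$, elements of $\Sigma$ have determinant one. Each diagonal block has spectral radius at most one, so each has determinant $\pm1$. The closure of the semigroup of blocks in any one position is then a compact semigroup of invertible matrices. It is thus a compact group, and it preserves an inner product. Write the action of $\sigma'_{(n+1)T,nT}$ on $S$ as $h\mapsto b_n^{-1}hb_n$. By \eqref{eq:gauge}, the set $\mathcal B$ of all possible $b_n$ satisfies the hypothesis of Lemma~\ref{lem:semisimple}. With $B=b_0\cdots b_{L-1}$, we have
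\[
h_L=B^{-1}h_0\,(b_0c_0)\cdots(b_{L-1}c_{L-1}).
\]
Apply Lemma~\ref{lem:semisimple}(b) with $\delta/2$. Play $c_j=c_j'c_j''$, where $k_j=b_jc_j'\in K$ and $|c'_j|,|c_j''|\le\delta/2$. Then
\begin{gather*}
h_L=B^{-1}h_0\,z\,k_0\cdots k_{L-1},\\
z=\prod_{j=0}^{L-1}(k_0\cdots k_j)\,c_j''\,(k_0\cdots k_j)^{-1}.
\end{gather*}
Since $K$ is compact, there is $\delta'>0$, independent of $L$, such that each factor of $z$ can be made any element of size at most $\delta'$. Thus $z$ can be any element of size at most $\delta'L$. As $\Lambda_L$ grows only logarithmically, we can fix $L$ with
\[
\delta'L\ge3\Lambda_L+1+\max_{k\in K}|k|.
\]
With horizon $L$, all of $b_0,\dots,b_{L-1}$ are known before the first move. For any $z'$ with $|z'|\le2\Lambda_L+1$, we may therefore choose $z=z'B(k_0\cdots k_{L-1})^{-1}$, which gives $h_L=B^{-1}h_0z'B$. If $|h_0|\le2\Lambda_L+1$, take $z'=h_0^{-1}$. Otherwise, follow a minimizing geodesic so that $|h_0z'|=|h_0|-2\Lambda_L-1$, whence $|h_L|\le|h_0|-1$. Repeating this wins within $L(|h_0|+1)$ rounds.
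\end{proof}

\subsection{Proof of the Criterion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{(i) implies (iii).} Put $\rho=\min\{\rho_0,\eps/C_0\}$ and $\delta=\rho/2$, and take $L$ from Proposition~\ref{prop:game}. Let the governor return a minimizer of the integer $N(\iota,h)$ subject to $|h^{-1}\tilde g|\le\rho$. Since $N(\iota,h)=0$ only for $h=e$, it returns $e$ whenever $|\tilde g|\le\rho$.

Suppose that $d(y,\hat y)\le\rho$ at time $nT$. By Lemma~\ref{lem:shift}(a), the pair $(\sigma_{t,nT}(h_n)^{-1}\tilde g,y)$ is the solution generated by the local tracker from an error of at most $\rho$. By \eqref{eq:local}, the effort during this period is at most $\eps$, and at time $(n+1)T$ we have
\[
|\sigma_n(h_n)^{-1}\tilde g|\le\rho/2,\qquad d(y,\hat y)\le\rho/2.
\]
Thus the procedure continues, and every $\sigma_n(h_n)c$ with $|c|\le\delta$ is a candidate for $h_{n+1}$.

If $h_n\ne e$, let $c$ be the first move of an optimal strategy from $(\iota_n,h_n)$ against the actual reference. Any reference with initial data $\iota_{n+1}$ can be appended to the period just completed, without changing $\iota_n$ or the information that determined $c$. The rest of that strategy therefore wins from $(\iota_{n+1},\sigma_n(h_n)c)$, and
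\begin{equation}\label{eq:descent}
N(\iota_{n+1},h_{n+1})\le N(\iota_n,h_n)-1.
\end{equation}
If $h_n=e$, then $h_{n+1}=e$. Since $\tilde g(0)$ is a candidate for $h_0$, we have $h_n=e$ for all $n\ge n_*:=N(\iota_0,\tilde g(0))$. From then on the error is halved in each period, and \eqref{eq:local} gives \eqref{eq:rate}.

\textit{(iii) implies (ii).} This is immediate.

\textit{(ii) implies (i).} Suppose that a monodromy $\sigma$ has a multiplier of modulus greater than one. Write $\mathfrak g=\mathfrak h\oplus\mathfrak u$, where $\mathfrak h$ collects the generalized eigenspaces of $\diff\sigma$ for eigenvalues of modulus at most one, and $\mathfrak u\ne0$ collects the others. Eigenvalues multiply under brackets, so $\mathfrak h$ is a subalgebra. Its connected subgroup $H$ satisfies $\sigma(H)=H$.

We claim that $H$ is not dense. If it were, $\mathfrak h$ would be an ideal, and so would define a closed normal subgroup $\widetilde H$ of the universal cover $\widetilde G$. The automorphism induced by $\sigma^{-1}$ on $\widetilde G/\widetilde H$ has contracting differential. Every element of that group is a product of exponentials, so all orbits tend to the identity, which is thus the only fixed point. But $\sigma$ is joined to the identity through automorphisms, so its lift fixes the discrete kernel of $\widetilde G\to G$ pointwise. That kernel therefore lies in $\widetilde H$. Hence $H$ is the kernel of a surjection $G\to\widetilde G/\widetilde H$, and so is closed and proper, a contradiction.

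Choose $h_*\notin\overline H$, and a norm on $\mathfrak u$ in which $\diff\sigma^{-1}$ has norm $\theta<1$. Let $\mathfrak u_r$ be the closed ball of radius $r$. The map $(\zeta,\xi)\mapsto\exp\zeta\exp\xi$ on $\mathfrak h\times\mathfrak u$ is a local diffeomorphism at zero. For small $r$, the set $\Omega=H\exp(\mathfrak u_r)$ is therefore a neighborhood of $e$ that omits $h_*$, and the compact set $\exp(\mathfrak u_r)$ lies in the interior of $H\exp(\mathfrak u_{r/\theta})$. For some $\delta>0$ and all $|c|\le\delta$, it follows that
\[
\sigma^{-1}(\Omega c^{-1})\subset\sigma^{-1}\big(H\exp(\mathfrak u_{r/\theta})\big)\subset\Omega .
\]
Thus a sequence $h_{n+1}=\sigma(h_n)c_n$ with $|c_n|\le\delta$ that starts outside $\Omega$ never enters it. Repeat the loop periodically and take $\tilde g(0)=h_*$. By Lemma~\ref{lem:shift}(b), sampling any solution of sufficiently small effort once per period yields such a sequence. Hence (ii) fails.
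\end{proof}

Convergence with little effort is necessarily slow for large errors. The next result shows that restricting attention to governors costs only a constant factor in effort.

\begin{proposition}\label{prop:fast}
Let $\kappa=1/(2C_0(C_T+1))$, let $\eps$ be sufficiently small, and consider the governor constructed above. Fix initial data $\iota_0$, an initial condition as in (iii), and $n\ge1$. Suppose that some controller with preview $LT$ and effort at most $\kappa\eps$ achieves $|\tilde g(nT)|\le\kappa\eps$ for all references with these initial data. Then \eqref{eq:rate} holds with $n_*\le n$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:shift}(b), the samples $\tilde g(jT)$ under that controller define a strategy with moves of size at most $C_T\kappa\eps$. Multiply the last move on the right by $\tilde g(nT)^{-1}$. The resulting strategy wins in $n$ rounds, with moves of size at most $\eps/(2C_0)=\delta$.
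\end{proof}

\section{The Role of the Symmetry Group}
\label{sec:group}

Preview was used only in the noncompact semisimple layer. We now show that whenever such a layer is present, there is a system for which no design can avoid it.

\begin{theorem}[Necessity of Preview]\label{thm:preview}
Let $G$ be a connected nonamenable Lie group. The system $\dot g=gu$, with $u\in\mathfrak g$, has an envelope that satisfies (i) and admits a causal local tracker. Nonetheless, there are $\eps>0$ and an initial error from which no causal controller achieves both effort at most $\eps$ and $\tilde g(t)\to e$ for all references.
\end{theorem}

\begin{proof}
Here $Y$ is a point and $\dot{\tilde g}=\tilde gu-\hat u\tilde g$. Let $\mathfrak k\oplus\mathfrak a\oplus\mathfrak n$ be an Iwasawa decomposition of a Levi subalgebra. Since $S$ is noncompact, $\mathfrak n\neq0$. Let $\K$ be the closed unit ball of $\mathfrak n$. As $\mathfrak n$ acts nilpotently on $\mathfrak g$, all multipliers equal one. The feedback $u=\Ad_{\tilde g}^{-1}\hat u-\log\tilde g$ gives $\log\tilde g(t)=e^{-t}\log\tilde g(0)$ near $e$, so it is a causal local tracker.

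The group $G$ acts transitively on the compact flag manifold $\mathcal F$ of minimal parabolic subalgebras of $\mathfrak s$. The subgroup $\exp\mathfrak n$ fixes a point $o$, and it has finitely many orbits by the Bruhat decomposition. Choose one point in each orbit other than $\{o\}$, and a closed neighborhood $O$ of $o$ that omits these points. Since $\hat u\in\mathfrak n$, the point $\xi=\tilde g^{-1}o$ obeys $\dot\xi=-u_{\mathcal F}(\xi)$, where $u_{\mathcal F}$ is the infinitesimal generator.

From any $\xi\ne o$, some constant input $\hat u\in\K$, applied for some time $t\ge1$, leads to one of the chosen points. Nearby initial points and all inputs uniformly close to $\hat u$ then lead outside $O$. The closure of $\mathcal F\setminus O$ is compact and omits $o$, so a single tolerance $\eps$ works for all $\xi\notin O$.

Start with $\xi\notin O$, and consider a causal controller of effort at most $\eps$. Build the reference inductively. At each switching time, the current $\xi$ is determined by the part already built, and we append the corresponding constant input. Then $\xi\notin O$ at an unbounded sequence of times, so $\tilde g\not\to e$.
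\end{proof}

Among the groups of Theorem~\ref{thm:main}, the amenable ones are therefore exactly those for which (i) always allows a causal local tracker to be extended causally.

The finite center hypothesis cannot simply be omitted either. Take $\dot g=gu$ on the universal cover of $\mathrm{SL}_2(\R)$, with the single reference input $\hat u=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$. As above, (i) holds and a local tracker exists. The second row $\varrho$ of the image of $\tilde g$ in $\mathrm{SL}_2(\R)$ obeys $\dot\varrho=\varrho u$. Write $\varrho=|\varrho|(\sin\theta,\cos\theta)$. On the universal cover, $\theta$ is a continuous function onto $\R$ with $\theta(e)=0$, and
\[
\dot\theta=-\sin^2\theta+O(|u-\hat u|).
\]
With small effort, $\theta$ cannot increase through $-\pi/2$, so (ii) fails.

\section{Smooth Feedback}
\label{sec:smooth}

The governor samples the state and may depend on it discontinuously. For amenable groups, we now construct a feedback that is smooth in the state. As is usual on spaces with compact factors \cite{Kod,BhB}, convergence is then almost global.

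Call a time-varying map \textit{regular} if it is measurable in $t$ and smooth in its other arguments, with derivatives of each order bounded on compact sets, uniformly in $t$. We abbreviate ``uniformly exponentially stable'' as UES. For a regular system, an equilibrium is locally UES if and only if its linearization is UES.

\begin{theorem}[Smooth Globalization]\label{thm:smooth}
Under Assumption~\ref{as:main}, let $G$ be amenable, and let $\K$ be an envelope that has a local tracker and satisfies (i). Fix a reference. Let $\bar k(t,y)$ be a regular feedback, with values in a compact subset of $\U$ and $\bar k(t,\hat y)=\hat u$, that makes $\hat y$ locally UES for the reduced system. For every $\eps>0$ there is a regular feedback $k(t,\tilde g,y)$, with $|k-\bar k|\le\eps$, such that:
\begin{enumerate}[(a)]
\item the zero error solution of \eqref{eq:error} is locally UES, and
\item for every initial time, $E(t)\to0$ from almost every initial state whose reduced state lies in the basin of attraction of $\hat y$ under $\bar k$.
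\end{enumerate}
If $G$ is solvable and simply connected, (b) holds for every such state.
\end{theorem}

The feedback $k$ is built from the whole reference, including its future, and it need not be continuous in time.

\subsection{Adding One Layer}

Call a linear time-varying system with state $x$ and input $\nu$ \textit{stabilizable} if there are $C,\lambda>0$ such that, from any time $s$ and any state, some input gives $|x(t)|+|\nu(t)|\le Ce^{-\lambda(t-s)}|x(s)|$. This property is preserved by bounded feedback, by bounded coordinate changes with bounded inverse, and by passing to the driving subsystem of a cascade.

\begin{lemma}\label{lem:forward}
Consider a regular system
\begin{equation}\label{eq:layer}
\dot q=W_t(q)+q\,a(t,z,\nu),\qquad\dot z=b(t,z,\nu),
\end{equation}
where $W_t$ is group linear on a connected Lie group $Q$, the variables $z,\nu$ range over Euclidean balls about zero, and $a,b$ vanish at $(z,\nu)=0$. Assume that the linearization at $(e,0)$ is stabilizable, that $\dot z=\partial_zb(t,0,0)z$ is UES, and that either
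\begin{itemize}
\item[(V)] $Q$ is a vector space, and the flow of $W_t$ from $s$ to $t$ is uniformly bounded for $t\ge s$, or
\item[(C)] $Q$ is compact, and the differential of that flow is uniformly bounded for all $t,s$.
\end{itemize}
For every small $r>0$ and every $\eps>0$, there is a regular feedback $\nu$ with $|\nu|\le\eps$, vanishing at $(e,0)$ and for $|z|\ge r$, that makes $(e,0)$ locally UES. In case (V), every solution that meets $\{|z|\le r\}$ tends to $(e,0)$. In case (C), there are null sets $Z_j$ such that every such solution either tends to $(e,0)$ or lies in $Z_j$ at time $j$ for all large integers $j$.
\end{lemma}

\begin{proof}
We take $\nu=\chi(z)\nu_0$, where $|\nu_0|\le C\delta$ and the cutoff $\chi$ equals one for $|z|\le r/2$ and zero for $|z|\ge r$. The constants $C$ will not depend on $r$ or $\delta$. We choose $r$ small, and then $\delta$ small. If $|z(s)|\le r$, exponential stability gives
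\begin{equation}\label{eq:iss}
|z(t)|\le Ce^{-\lambda(t-s)}|z(s)|+C\sup_{[s,t]}|\nu|.
\end{equation}
The solution thus eventually remains in $\{|z|\le r/2\}$, and we may assume $\chi=1$.

\textit{Case (V).} With $x=(q,z)$, we have, uniformly in $q$,
\[
\dot x=A(t)x+B(t)\nu+O(|z|^2+|\nu|^2).
\]
The transition matrix $X(t,s)$ of $A$ is bounded for $t\ge s$, since $A$ is a cascade of a UES block into a bounded one. The norms $\|x\|_s=\sup_{t\ge s}|X(t,s)x|$ satisfy $|x|\le\|x\|_s\le C|x|$ and do not increase along the free linear motion.

Let $t_j=j\Theta$, with $\Theta$ large. Applying stabilizability to a basis gives a bounded matrix $U(t)$ such that the input $U(t)x$ on $[t_j,t_{j+1})$ steers the linearization from $x$ to a state $\Psi_jx$ with $\|\Psi_jx\|_{t_{j+1}}\le\frac12\|x\|_{t_j}$. We may also assume that the free linearized $z$ dynamics contract by a factor $\frac14$ over each such window. Define
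\begin{gather*}
\theta(x)=\delta(1+|x|^2)^{-1/2},\qquad\sat(x)=\theta(x)x,\\
\nu_0=U(t)\sat\big(X(t_j,t)x\big)\quad\text{for } t\in[t_j,t_{j+1}).
\end{gather*}
The map $\sat$ is bounded by $\delta$ and is $\delta$-Lipschitz.

Write $x_j=x(t_j)$, $z_j=z(t_j)$, and $s_j=|\sat(x_j)|$. Let $\xi(t)=X(t_j,t)x(t)$, and let $\bar s$ be the supremum of $|\sat(\xi)|$ over the window. There, \eqref{eq:iss} gives $|z|\le C(|z_j|+\bar s)$, and integrating $\dot\xi$ gives $|\xi-x_j|\le C(\bar s+|z_j|^2)$. The Lipschitz bound then yields $\bar s\le2s_j+|z_j|^2$. Hence $\nu_0-U(t)\sat(x_j)$ and the quadratic remainder are both $O(\delta s_j+|z_j|^2)$. With $\theta_j=\theta(x_j)$, variation of constants gives
\begin{multline*}
x_{j+1}=(1-\theta_j)X(t_{j+1},t_j)x_j+\theta_j\Psi_jx_j\\
+O(\delta s_j+|z_j|^2).
\end{multline*}
Likewise, $|z_{j+1}|\le\frac12|z_j|+Cs_j$ for small $r$. For a fixed constant $C_1$, it follows that
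\begin{align*}
\|x_{j+1}\|_{t_{j+1}}&\le\|x_j\|_{t_j}-\tfrac12s_j+C_1(\delta s_j+|z_j|^2),\\
|z_{j+1}|^2&\le\tfrac12|z_j|^2+C_1\delta s_j.
\end{align*}
Thus $V_j=\|x_j\|_{t_j}+2C_1|z_j|^2$ satisfies $V_{j+1}\le V_j-s_j/4$ for small $\delta$. Therefore $s_j\to0$, and so $x(t)\to0$. For $|x_j|\le1$ we have $s_j\ge\delta V_j/C$, so the origin is locally UES.

\textit{Case (C).} Pulling $q$ back by the flow of $W_t$ preserves all hypotheses, so we may assume $W_t=0$. Let $A_1z+B_1\nu$ and $A_2z+B_2\nu$ be the linear parts of $a$ and $b$, and let $X_2$ be the transition matrix of $A_2$. The matrix $\Xi(t)=\int_t^\infty A_1(s)X_2(s,t)\,\diff s$ is bounded, and $\dot\Xi=-A_1-\Xi A_2$. Hence $p=q\exp(\Xi z)$ obeys
\[
\dot p=p\big(\bar B\nu+O(|z|^2+|\nu|^2)\big),\qquad\bar B=B_1+\Xi B_2.
\]
The system $\dot\xi=\bar B\nu$ is stabilizable, so a bounded input halves any unit vector $\xi$ within a fixed time $\Theta$. By the Cauchy--Schwarz inequality, $\int_t^{t+\Theta}|\bar B^\top\xi|^2\,\diff s$ has a uniform positive lower bound. Thus
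\[
\Gamma(t)=\int_t^\infty e^{t-s}\bar B(s)\bar B(s)^\top\diff s
\]
satisfies $c_0I\preceq\Gamma\preceq CI$ with $c_0>0$, and $\dot\Gamma=\Gamma-\bar B\bar B^\top$. Let $P(t)$ be the bounded, uniformly positive solution of $\dot P+A_2^\top P+PA_2=-I$.

Every compact connected manifold has a Morse function with exactly one local minimum \cite{Morse}. Choose such a function $\psi$ on $Q$, with its minimum at $e$, and let $\gamma(p)$ be its left-trivialized gradient. Define
\[
\nu_0=-\delta\bar B^\top\gamma,\qquad V=\psi(p)-\delta\gamma^\top\Gamma\gamma+\kappa z^\top Pz.
\]
The terms $\mp\delta|\bar B^\top\gamma|^2$ in the derivatives of the first two summands cancel. Since $\gamma$ is bounded and $|\dot\gamma|\le C(\delta|\gamma|+|z|^2)$, we obtain
\[
\dot V\le-\big(c_0\delta-C(1+\kappa)\delta^2\big)|\gamma|^2-\big(\tfrac\kappa2-C\big)|z|^2.
\]
Taking $\kappa$ large and then $\delta$ small gives $\dot V\le-c_1(|\gamma|^2+|z|^2)$ with $c_1>0$. As $V$ is bounded, Barbalat's lemma shows that each solution tends to $(p_*,0)$, where $p_*$ is a critical point of $\psi$.

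Take coordinates $x$ centered at this equilibrium. Let $F(t)$ be the closed-loop linearization and $x^\top H(t)x$ the quadratic part of $V$, so that $H=\mathrm{diag}(\frac12\mathrm{Hess}\,\psi+O(\delta),\kappa P)$. Since $p_*$ is nondegenerate, comparing quadratic terms gives
\[
\dot H+F^\top H+HF\preceq-c_2I,\qquad c_2>0.
\]
If $p_*=e$, then $H$ is uniformly positive, so $F$ is UES. Otherwise, $H(t)$ has a negative direction at every time. Consider the closed set of states at time $j$ whose solutions remain thereafter in a small closed ball about $(p_*,0)$. The difference $\eta$ of two such solutions satisfies $\frac{\diff}{\diff t}\eta^\top H\eta\le-\frac{c_2}2|\eta|^2$. If $\eta^\top H\eta$ were ever negative, it would tend to $-\infty$, which is impossible. The set therefore meets each line in a negative direction of $H(j)$ at most once, and it is null by Fubini's theorem. Let $Z_j$ be the union of these sets over the finitely many $p_*\ne e$.
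\end{proof}

\subsection{Adding All Layers}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Use normal coordinates about $\hat y(t)$ in a parallel frame, in which the reduced dynamics are regular. The linearization of \eqref{eq:error} at zero error is stabilizable. To see this, apply the local tracker at time $s$ to an initial error $\theta x$, and divide the state and input deviations by $\theta$. By \eqref{eq:local}, along some sequence $\theta\to0$ the states converge locally uniformly and the inputs converge weakly-$*$. The limit solves the linearization with a uniform exponential bound.

The error dynamics descend to each $G/G_i\times Y$. We prove the conclusion for these systems by induction, starting from $k_0=\bar k$. Given $k_i$, put $u=k_i+\nu$, and let $z$ be coordinates on $G/G_i\times Y$ near zero error. Choose a local section $\varsigma$ of $G/G_{i+1}\to G/G_i$ with $\varsigma(e)=e$, and write the group error as $q\,\varsigma$, with $q\in Q=G_i/G_{i+1}$. Group linearity gives \eqref{eq:layer} with
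\[
a=\big(W_t(\varsigma)+\varsigma\,(v-\hat v)-\dot\varsigma\big)\varsigma^{-1},
\]
which is independent of $q$. The linearization is stabilizable, and its $z$ part is UES by induction. If $Q$ is a torus or the compact group $S$, case (C) of Lemma~\ref{lem:forward} applies.

Suppose that $Q$ is a vector space. By \eqref{eq:gauge}, the images of its flag under $\alpha_{\hat y(t)}$ form a moving flag that is transported by $\sigma_{t,s}$. Orthonormalize a transported basis adapted to this flag. This is Perron's transformation: the resulting frame is Lipschitz in $t$, and in it $W_t$ is block triangular with bounded coefficients. By \eqref{eq:gauge}, the flows of the diagonal blocks are bounded for $t\ge s$. Apply case (V) to the block that is driven by no other, append that block to $z$, and repeat. At each stage, the coupling from earlier blocks is part of $a$.

Each correction is supported where $|z|\le r$, and so extends by zero to a regular feedback. Consider an initial state whose projection converges under the previous feedback. The projected motion is unchanged until it meets $\{|z|\le r\}$, so it does meet this set, and Lemma~\ref{lem:forward} applies. Preimages of null sets under the projections and the flow maps are null, so (b) is preserved. There are at most $\dim G$ corrections, and we choose them small enough that their sum is at most $\eps$ and $k$ takes values in $\U$. If $G$ is solvable and simply connected, all layers are vector spaces, and no null sets arise.
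\end{proof}

\section{Application to an Aerial Vehicle}
\label{sec:vehicle}

Consider a rigid body under gravity, with body-frame force $F$ and moment $\mu$:
\begin{gather*}
\dot R=R\omega_\times,\qquad\dot p=v,\qquad\dot v=\tfrac1mRF-\mathrm{g}\mathrm{e}_3,\\
\mathbb J\dot\omega=\mu-\omega\times\mathbb J\omega .
\end{gather*}
By \cite[Sec.~VII]{WLG}, this system has the form \eqref{eq:cascade} with $g=(R,p,v)\in\mathrm{SE}_2(3)$ and $y=\omega$. Equation \eqref{eq:linear} reads
\begin{equation}\label{eq:vehicle}
\begin{aligned}
\dot\xi_R&=-\hat\omega\times\xi_R,\\
\dot\xi_v&=-\hat\omega\times\xi_v+\tfrac1m\xi_R\times\hat F,\\
\dot\xi_p&=-\hat\omega\times\xi_p+\xi_v.
\end{aligned}
\end{equation}
It is block triangular with skew-symmetric diagonal blocks, so (i) holds for every envelope. The group is amenable. Hence \textit{any} local tracker extends, with no added preview, to all errors in attitude, position, and linear velocity. The four-dimensional classical symmetry would cover only position and heading.

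These conclusions persist under any restriction of the inputs to a subspace. For a quadrotor, $F=\phi\,\mathrm e_3$. Write $\Pi=\mathbb J\omega$, and for positive constants $\Pi_0$, $\mu_0$, and $\phi_0\le\phi_1$, let
\[
\K=\{|\hat\Pi|\le\Pi_0,\ |\hat\mu|\le\mu_0,\ \phi_0\le\hat\phi\le\phi_1\}.
\]
The moment $-\mu_0\Pi/|\Pi|$ brings $\Pi$ to zero within time $\Pi_0/\mu_0$. The reversal $\Pi(t)\mapsto-\Pi(-t)$ gives segments from zero to any point. Thus $\K$ is an envelope.

\begin{corollary}
For every $\eps,\ell>0$, there are $\rho>0$ and a controller with preview $\ell$ under which the quadrotor tracks every reference in $\K$ from every initial attitude, position, and linear velocity, provided that $|\omega(0)-\hat\omega(0)|\le\rho$. The thrust, moment, and angular velocity remain within $\eps$ of their reference values.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to find a local tracker with preview $\ell$. The full linearization consists of the linearized Euler equation and \eqref{eq:vehicle}, with $\delta\omega$ added to $\dot\xi_R$ and $\delta\phi\,\mathrm e_3/m$ added to $\dot\xi_v$. We claim that its controllability Gramian on $[0,\ell]$ is uniformly positive over all references. Otherwise, pass to a limit in which $\hat\omega$ converges uniformly and $\hat\phi$ converges weakly-$*$. This gives a nonzero adjoint solution $\lambda$ with $\lambda_\omega\equiv0$ and $\mathrm e_3^\top\lambda_v\equiv0$, where still $\hat\phi\ge\phi_0$. The adjoint equations then give, in turn, $\lambda_R=0$, $\mathrm e_3\times\lambda_v=0$, $\lambda_v=0$, and $\lambda_p=0$, a contradiction. On each successive interval of length $\ell$, apply the minimum energy correction that steers the linearization to zero. A small error $E$ produces deviations of at most $CE$ during the interval and at most $CE^2$ at its end, which gives \eqref{eq:local}.
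\end{proof}

To remove the restriction on $\omega(0)$, one need only control Euler's equation. Choose a smooth, compactly supported $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,\Pi_0+1]$ and has $|\chi'|\le1/(2\Pi_0)$. Evaluating $\chi$ at $|\Pi|$, put $\eta=\Pi-\chi\hat\Pi$, and define $\mu$ by
\[
\Big(I-\chi'\frac{\hat\Pi\Pi^\top}{|\Pi|}\Big)\mu=\chi\big(\dot{\hat\Pi}-\hat\Pi\times\omega\big)-\frac{\eta}{\sqrt{1+|\eta|^2}}.
\]
This feedback is causal, regular, and bounded. It gives $\dot\eta=\eta\times\omega-\eta/\sqrt{1+|\eta|^2}$, and $|\eta|$ lies between $\frac12|\Pi-\hat\Pi|$ and $\frac32|\Pi-\hat\Pi|$. Thus $\hat\omega$ is globally attractive and locally UES. If the moment limits exceed the bound on this feedback, Corollary~\ref{cor:global} gives tracking from every initial state, and Theorem~\ref{thm:smooth} gives tracking from almost every initial state by a feedback that is smooth in the state. In both cases the thrust stays arbitrarily close to $\hat\phi$.

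\section{Conclusion}
\label{sec:conclusion}

For weak symmetries with autonomous residual and a connected group whose semisimple quotient has finite center, we characterized when a local tracker on an envelope extends to all group errors with arbitrarily small effort. The only obstruction is an unstable Floquet multiplier of a periodic reference. In its absence, the design problem reduces to a local one on the state space and a global one on the quotient. For amenable groups, the extension needs no preview and has a smooth almost global counterpart, while on any other group preview can be indispensable.

We have not treated input-dependent residuals or constraints on the group variable, such as obstacles. The winning strategies are explicit, but we have not studied the cost of computing the minimizing governor. An exact test for causal extension of an individual system with a nonamenable symmetry also remains open.

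\end{document}
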